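# Bit-wise Is Not Enough: A Near-Tight Limit on One Synchronization of Ring All-reduce

Claude

*Autonomous unpublished manuscript*

## Abstract

Marsit (Wu et al., 2022) aggregates gradients around a ring with a bit-wise operator: each outgoing bit depends only on the worker's own data and on the corresponding incoming bit. We determine, up to a subpolynomial factor, how informative one synchronization of this kind can be. With $M$ workers holding i.i.d. Gaussian gradients and $b$ bits per coordinate, the final word is worth at most $C_\varepsilon bM^{\varepsilon}$ workers, for every $\varepsilon>0$. The bound holds in every dimension and for arbitrary encoders, decoders and shared randomness. Marsit's operator attains $2b/\pi$ for integer $b\le M$. By contrast, in high dimension an adder with carries attains order $M/\log M$ already at $b=1$. For operators that never flip a bit, Marsit's included, the optimum at a fixed integer $b$ is $(2+o(1))\,b\ln M$. The main tool is an entropy growth theorem for sums over $\mathbb F_2$, which we derive from the polynomial Freiman–Ruzsa theorem.

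## 1 Introduction

Data-parallel training uses many workers because averaging $M$ independent gradients divides the noise by $M$. Under ring all-reduce (RAR), the average is assembled one hop at a time. A compressed message must therefore absorb a new contribution at every hop without growing.

Wu et al. [1] observe that adding sign bits lengthens the message, and that decompressing and recompressing at each hop is slow. Their framework, Marsit, avoids both costs. A worker prepares its operands while it is still receiving, and then merges them into the message with AND, OR and XOR. The result is an unbiased estimate of the average sign.

Marsit's operator returns the sign of one random worker, so a single synchronization does no averaging. A better operator of the same kind might do much more. Workers could encode all coordinates jointly, superpose nonlinear codewords by XOR, and leave the work to a powerful decoder. This paper shows that all such designs gain at most a factor $M^{o(1)}$. Table 1 states the results in terms of the *speedup*, the number of workers whose exact sum would be equally informative.

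| Operator, one bit per coordinate | Speedup |
|---|---|
| Marsit's operator | $2/\pi$ |
| Best bit-wise operator without flips (Theorem 2) | $(2+o(1))\ln M$ |
| Any bit-wise operator (Theorem 1) | at most $C_\varepsilon M^\varepsilon$ |
| Counters with carries, dimension $D\gg\log M$ | $(2/\pi-o(1))\,M/\log_2M$ |

*Table 1: One ring synchronization with i.i.d. Gaussian inputs.*

The paper makes three contributions.

- We prove that one bit-wise ring synchronization has speedup at most $C_\varepsilon bM^\varepsilon$, with a constant independent of the dimension. Linear speedup thus needs $M^{1-o(1)}$ bits per coordinate, almost as many as forwarding every worker's signs separately.
- We find the asymptotically exact optimum for operators that never flip a bit. Changing the coin in Marsit's operator attains it. The converse extends to many rounds, with any compensation based on local data and broadcast results.
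- We show that, with enough workers, every bit-wise estimate of the average sign has worst-case squared error at least $b^{-1-o(1)}$ per coordinate. Repeating Marsit's operator gives at most $1/b$, and a counter gives $O(2^{-b})$.

## 2 Related Works

*Compression under all-reduce.* Majority vote [2] relies on a server that counts signs. IntSGD [3] adds integers inside the network, and DynamiQ [4] quantizes for multi-hop aggregation. Such arithmetic mixes bit positions, so our bound does not apply to it.

*Distributed estimation.* Lower bounds such as [5, 6] charge for every transmitted bit. A ring transmits order $Mb$ bits per coordinate, so they limit the speedup only to $O(Mb)$. The converse in Theorem 2 is a short reduction to a bound of this type. Its construction uses the informativeness of extreme Gaussian samples, as Hadar and Shayevitz [7] do.

*Lines and streams.* Yang, Grover and Kar [8] quantify how distortion accumulates along a tree. Braverman et al. [9, 10] show that approximately summing $M$ random bits in a stream needs $\Omega(\log M)$ bits, and prove direct sum theorems. These results cover general operators. For a constant fraction of the full speedup, such results cannot demand more than the $O(\log M)$ bits of a counter.

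*Parities.* Blais, Tan and Wan [11] bound the correlation of a parity decision tree with the sum of its input bits. This is the closest earlier statement we know that XOR does not help with averaging. There the queried bits are $\mathbb F_2$-linear in the inputs. Here they are sums of arbitrary functions of whole gradient vectors, and the word may be far longer than $M$. Our repeated removal of low-entropy quotients is modelled on the code decomposition of Khanna, Putterman and Sudan [12].

*Entropy of sums.* We use the polynomial Freiman–Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao [13], together with their fibring identity and endgame. The splitting into sums and fibres is also Arıkan's polar transform [14]. We recall a preprint of Cohen [15] that deduces from PFR an inverse theorem for moderate doubling. The sparse half of our Proposition 1 is essentially that theorem, and its strategy guided ours. We give a full proof that also covers the dense half. Bogolyubov–Ruzsa theorems [16, 17, 18] concern a bounded number of summands. We instead need a nearly optimal number of low-entropy summands, with losses linear in the dimension.

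## 3 Motivation

**Objectives.** Worker $m\in[M]$ holds $X_m\in\mathbb R^D$ and private randomness. All workers see shared randomness $R$. A *bit-wise aggregator* with $B=bD$ bits works as follows.

A word $v\in\{0,1\}^B$, initially zero, makes $2M$ stops, at workers $1,\dots,M,1,\dots,M$. At stop $s$ it is updated by

$$v\leftarrow (v\ \mathrm{AND}\ \alpha_s)\ \mathrm{XOR}\ \beta_s. \tag{1}$$

The masks $\alpha_s,\beta_s\in\{0,1\}^B$ are arbitrary measurable functions of $R$ and of that worker's input and private randomness. The final word $Y$ is broadcast, and the update is any function of $(Y,R)$.

Every map $\{0,1\}\to\{0,1\}$ has the form (1). The only restriction on a hop is therefore that an outgoing bit ignores the incoming bits in other positions. Two laps allow different segments to start at different workers, as they do in RAR. An aggregator is *monotone* if each stop keeps or overwrites each bit, and never flips it.

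**Assumption 1.** The inputs $X_1,\dots,X_M$ are independent $\mathcal N(0,I_D)$ vectors.

Under Assumption 1, put $S=\sum_mX_m$ and define the *speedup*

$$N=\frac1D\,\mathbb E\big\|\mathbb E[S\mid Y,R]\big\|^2 .$$

This is the Fisher information per coordinate that $(Y,R)$ carries about a common shift of the inputs, that is, about the true gradient. The exact sum of $n$ workers would give $N=n$. Equivalently, the best estimate of $S/M$ has mean squared error $(1-N/M)D/M$.

### 3.1 How Much Does Marsit's Operator Average?

Marsit's operator $\odot$ outputs the majority of the incoming bit, the local sign bit and a transient bit. At the $m$-th worker of a segment, the transient bit equals the local sign bit with probability $1/m$. In that case the worker overwrites, and otherwise it keeps the incoming bit. So $\odot$ is monotone.

Worker $m$ is the last to overwrite with probability $\frac1m\prod_{k=m+1}^M(1-\frac1k)=\frac1M$. The output is the sign of a uniformly chosen worker, and $N=2/\pi$ for every $M$. Running $\odot$ on $b\le M$ disjoint groups gives $N=2b/\pi$.

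This does not conflict with the linear speedup in [1, Theorem 1]. That theorem relies on periodic full-precision rounds, and its proof uses only the norm of the aggregated sign vector.

### 3.2 What Would Carries Give?

A counter of $\ell=\lceil\log_2(M+1)\rceil$ bits adds the signs of one coordinate exactly. Given the count, the conditional mean of that coordinate of $S$ is $\sqrt{2/\pi}$ times the sum of the signs. With $B=D$, counting on $\lfloor D/\ell\rfloor$ coordinates gives

$$N=\frac{2M}{\pi}\cdot\frac{\lfloor D/\ell\rfloor}{D}.$$

One bit per coordinate is thus enough bandwidth for nearly linear speedup. The question is whether (1) can use that bandwidth.

## 4 The Limit of Bit-wise Aggregation

Section 4.1 improves Marsit's operator by a logarithmic factor. Section 4.2 states the converses and outlines the main proof. Complete proofs are in the appendices.

### 4.1 Construction Details

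Define $t_m\ge0$ by $\Pr(|\mathcal N(0,1)|>t_m)=1/m$. Keep the operator $\odot$, but let the $m$-th worker overwrite exactly when its coordinate exceeds $t_m$ in absolute value. Each worker is still selected with probability $1/M$. The surviving sign now typically belongs to a sample of size about $\sqrt{2\ln M}$.

For $b$ bits per coordinate, run this rule on $b$ disjoint groups of $\lfloor M/b\rfloor$ workers. The rule is tuned to Gaussian noise of known scale, and it is not an unbiased estimate of the average sign.

### 4.2 Theoretical Guarantees

**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon\ge1$ such that, under Assumption 1 and for all $M,D,B$, every bit-wise aggregator satisfies*

$$N\le C_\varepsilon\, b\,M^{\varepsilon}.$$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Run $T$ monotone aggregations of $bD$ bits each on the same inputs. Workers may keep their private randomness, and masks may depend on all earlier broadcast words. The speedup of the $T$ broadcast words together is at most $2Tb\ln(4M+1)$.*

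*(b) For every fixed integer $b\ge1$, the monotone aggregator of Section 4.1 has $N\ge(2-o(1))\,b\ln M$ as $M\to\infty$.*

**Remark.** By Section 3.1, Theorem 1 is tight up to $M^{o(1)}$ for every integer $b\le M$. By Theorem 2(b), the factor $M^\varepsilon$ cannot be replaced by a constant.

The difficulty in Theorem 1 is XOR, which lets every worker influence every bit. After revealing the last overwrite in each position, the final word is a sum of independent vectors over $\mathbb F_2$. Whenever the workers have little total entropy in some linear quotient, we reveal each worker's contribution to that quotient. This gives away few bits. When no such quotient remains, the next theorem shows that a random half of the workers already makes the sum almost uniform. That half then hides the other half.

Entropies are measured in bits throughout.

**Theorem 3.** *For every $\varepsilon>0$ there is $M_0$ with the following property. Let $M\ge M_0$, and let $Z_1,\dots,Z_M$ be independent random elements of a finite vector space $G$ over $\mathbb F_2$. Suppose that*

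$$\sum_{m=1}^M H(Z_m \bmod W)\ \ge\ M^{\varepsilon}\operatorname{codim}W\qquad\text{for every subspace }W\le G .$$

*Then, for a uniformly random subset $A\subseteq[M]$,*

$$\mathbb E_A\, H\Big(\sum_{m\in A}Z_m\Big)\ \ge\ \Big(1-\frac3M\Big)\dim G .$$

**Remark.** The threshold $M_0$ does not depend on $\dim G$. This matters because a model usually has far more parameters than there are workers. The proof uses a limiting argument and gives no explicit value of $M_0$ or $C_\varepsilon$.

## 5 Consequences and Analysis

*Sign aggregation.* Marsit's operator was designed to estimate the average of arbitrary sign vectors. Averaging $b$ independent runs has mean squared error at most $D/b$. This is nearly optimal, even among biased estimates.

**Corollary 1.** *For every $\varepsilon>0$ there are $c,C>0$ such that the following holds when $b\ge1$ and $M\ge Cb^{1+\varepsilon}$. For every bit-wise aggregator and every output $g(Y,R)$, some inputs $x_1,\dots,x_M\in\{\pm1\}^D$ satisfy*

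$$\mathbb E\Big\|g(Y,R)-\frac1M\sum_mx_m\Big\|^2\ \ge\ \frac{cD}{b^{1+\varepsilon}} .$$

In comparison, a $b$-bit counter over $\min\{M,2^b-1\}$ randomly chosen workers has error at most $D/(2^b-1)$.

*Training.* Consider $F(x)=\frac12\|x-\theta\|^2$ with unknown $\|\theta\|\le1$. In each of $T$ rounds, every worker draws one gradient with independent $\mathcal N(0,\frac{\sigma^2}{D}I_D)$ noise, and one bit-wise aggregation takes place. There are no full-precision rounds. The final model $\hat x$ is a function of $R$ and the broadcast words. Exact averaging would give $\mathbb E\|\nabla F(\hat x)\|^2=\sigma^2/(MT)$.

**Corollary 2.** *In this setting,*

$$\sup_\theta\ \mathbb E\|\nabla F(\hat x)\|^2\ \ge\ \big(\pi^2+TN_T/\sigma^2\big)^{-1}$$

*in each of the following cases.*

*(a) Workers retain only $R$ and the broadcast words between rounds, and $N_T=C_\varepsilon bM^\varepsilon$.*

*(b) The aggregations are monotone, workers may also retain all their own gradients and randomness, and $N_T=2Tb\ln(4M+1)$.*

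Case (b) includes Marsit's global compensation and any replacement that uses the same information. For $b=\sigma=1$, such a method needs $\Omega(M/\log M)$ rounds to come within a constant factor of exact averaging.

*Torus all-reduce.* Suppose the workers form $k$ equal rows and the column phase is bit-wise, with masks that are arbitrary functions of a row's data. Treat each row as one worker. Its input is the normalized row sum, and the independent residuals are its private randomness. Theorem 1 gives $N\le (M/k)\,C_\varepsilon bk^\varepsilon$. On a square torus, the speedup is therefore at most $bM^{1/2+o(1)}$, even if the row phase is exact.

## 6 Conclusion

For one ring synchronization, Marsit's operator is optimal among bit-wise operators up to a subpolynomial factor. A polynomial improvement requires interaction between bit positions, such as a carry.

Two questions remain open. We do not know whether $M^\varepsilon$ in Theorem 1 can be replaced by $\log M$. Our bound for many rounds with local memory covers monotone operators only. All our results also exclude workers that store intermediate words and use them in later rounds, since such workers can implement carries.

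## References

[1] F. Wu, S. He, S. Guo, Z. Qu, H. Wang, W. Zhuang, J. Zhang. Sign bit is enough: A learning synchronization framework for multi-hop all-reduce with ultimate compression. DAC, 2022.

[2] J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.

[3] K. Mishchenko, B. Wang, D. Kovalev, P. Richtárik. IntSGD: Adaptive floatless compression of stochastic gradients. ICLR, 2022.

[4] W. Han, S. Vargaftik, M. Mitzenmacher, R. Ben Basat. DynamiQ: Accelerating gradient synchronization using compressed multi-hop all-reduce. arXiv:2602.08923.

[5] Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.

[6] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

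[7] U. Hadar, O. Shayevitz. Distributed estimation of Gaussian correlations. IEEE Trans. Inf. Theory, 2019.

[8] Y. Yang, P. Grover, S. Kar. Rate distortion for lossy in-network linear function computation and consensus. arXiv:1601.06224.

[9] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

[10] M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

[11] E. Blais, L.-Y. Tan, A. Wan. An inequality for the Fourier spectrum of parity decision trees. Preprint, 2015.

[12] S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. SODA, 2024.

[13] W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. arXiv:2311.05762.

[14] E. Arıkan. Channel polarization. IEEE Trans. Inf. Theory, 2009.

[15] A. Cohen. Preprint on sets of moderate doubling in $\mathbb F_2^n$ (cited from memory; no proof here depends on it).

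[16] T. Sanders. On the Bogolyubov–Ruzsa lemma. Analysis & PDE, 2012.

[17] K. Hosseini, Z. Kelley, S. Lovett. Improvements and barriers on the Bogolyubov–Ruzsa theorem. arXiv:2612.03344.

[18] J. Polcyn, C. Reiher, T. Schoen. The last Schoen theorem. arXiv:2612.02101.

[19] A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. IEEE Trans. Inf. Theory, 1991.

[20] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

## A Proof for Monotone Aggregation (Theorem 2)

It suffices to prove upper bounds on $N$ for each fixed value of $R$. Let $\xi_m$ consist of $X_m$ and worker $m$'s private randomness. A *record* is a finite-valued function $\Pi$ of $(\xi_1,\dots,\xi_M)$ whose level sets, called *cells*, are product sets. The $\xi_m$ remain independent on each cell. Write $S_A=\sum_{m\in A}X_m$.

**Lemma 1.** *Under Assumption 1, for every record $\Pi$, every finite-valued $V$ and every $A\subseteq[M]$,*

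$$\mathbb E\|\mathbb E[S_A\mid \Pi,V]\|^2\le 2\ln2\,\big(H(\Pi)+|A|\,I(S_A;V\mid\Pi)\big).$$

*Proof.* Let $n=|A|\ge1$. A distribution with mean $a$ has divergence at least $\|a\|^2/(2n\ln2)$ bits from $\mathcal N(0,nI_D)$. The left side is therefore at most $2n\ln2\cdot I(S_A;\Pi,V)$. By the chain rule, it remains to show that $I(S_A;\Pi)\le H(\Pi)/n$.

On each cell, the $X_m$ are independent and have bounded densities and finite second moments. The entropy power inequality [19], applied cell by cell, gives

$$h(S_A/\sqrt n\mid\Pi)\ge\frac1n\sum_{m\in A}h(X_m\mid\Pi),$$

where $h$ is differential entropy. Unconditionally, $S_A/\sqrt n$ and every $X_m$ have the same law. Hence

$$I(S_A;\Pi)\le\frac1n\sum_{m\in A}I(X_m;\Pi)\le\frac{H(\Pi)}n ,$$

where the last step uses the independence of the $X_m$. ∎

*Proof of Theorem 2(a).* For each round and position, let $\Pi$ list the last overwriting stop and the value written, or state that there was no overwrite. It takes at most $(4M+1)^{TB}$ values and determines all broadcast words.

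Fix a value of $\Pi$, and compute every mask using the broadcast words that this value prescribes. By induction on the rounds, $\Pi$ takes this value exactly when each listed stop writes its listed bit and all later stops of that round keep it. Where no overwrite is listed, all stops must keep the bit. Each condition concerns one worker, so $\Pi$ is a record.

Lemma 1 with $A=[M]$ and constant $V$ gives $ND\le2TB\ln(4M+1)$. ∎

*Proof of Theorem 2(b).* Fix a coordinate and a group with samples $x_1,\dots,x_n$, where $n=\lfloor M/b\rfloor$. The last overwriter $m^*$ is uniform on $[n]$ and depends only on the magnitudes. The signs are independent of the magnitudes, so $y=\operatorname{sgn}(x_{m^*})$ satisfies

$$\tau:=\mathbb E\Big[y\sum_mx_m\Big]=\mathbb E|x_{m^*}|\ge\frac1n\sum_{m=1}^nt_m=(1-o(1))\sqrt{2\ln n}.$$

The sum of the $b$ independent group outputs has second moment $b$. Its covariance with this coordinate of $S$ is $b\tau$. Cauchy–Schwarz gives $N\ge b\tau^2$. ∎

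## B Proof for Entropy Growth (Theorem 3)

### B.1 Tools and Notation

All sums in this appendix are in finite vector spaces over $\mathbb F_2$. The Ruzsa distance is

$$d[U;V]=H(U'+V')-\tfrac12H(U)-\tfrac12H(V),$$

where $U',V'$ are independent copies of $U,V$. Write $U_W$ for a uniform element of a subspace $W$. We use three published facts.

- **(F1)** The distance $d$ satisfies the triangle inequality. For independent $U,V,V'$, we have $0\le H(U+V+V')-H(U+V)\le H(U+V')-H(U)$. See [13, Appendix A].
- **(F2)** For possibly dependent $U,V$ and $Z=U+V$,
$$\mathbb E_z\,d[(U|Z=z);(V|Z=z)]\le3I(U;V)+2H(Z)-H(U)-H(V).$$
This is the entropic Balog–Szemerédi–Gowers lemma [13, Lemma A.2].
- **(F3)** For all $U,V$ there is a subspace $W$ with $d[U;U_W]\le6\,d[U;V]$. This is PFR [13, Theorem 1.8].

A *source* $\mathbf X=(X;J)$ is a random element $X\in G$ together with countably valued side information $J$. Put $H(\mathbf X)=H(X\mid J)$, and let $X|_j$ have the law of $X$ given $J=j$. With an independent copy $(X';J')$, define two *children*

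$$\mathbf X^+=(X+X';\,J,J'),\qquad \mathbf X^-=(X;\,X+X',J,J').$$

By the chain rule,

$$d(\mathbf X):=H(\mathbf X^+)-H(\mathbf X)=H(\mathbf X)-H(\mathbf X^-)=\mathbb E\,d[X|_J;X|_{J'}]\ge0 .$$

For a subspace $W$, write $\overline X=X\bmod W$. The source $\mathbf X/W=(\overline X;J)$ lives in $G/W$. The source $\mathbf X_W$ is $X$ with side information $(\overline X,J)$, translated into $W$ by a fixed representative of the coset $\overline X$.

We treat two modes at once.

| Mode | Size $\mu(\mathbf X)$ | Head at $W$ | Tail at $W$ | Width of $W$ |
|---|---|---|---|---|
| sparse | $H(\mathbf X)$ | $\mathbf X_W$ | $\mathbf X/W$ | $\dim W$ |
| dense | $\dim G-H(\mathbf X)$ | $\mathbf X/W$ | $\mathbf X_W$ | $\operatorname{codim}W$ |

Each source's size is computed in its own ambient space. Let $a_W(\mathbf X)$ be the size of the head. In both modes, the sizes of the head and the tail add up to $\mu(\mathbf X)$, and the children have sizes $\mu(\mathbf X)\pm d(\mathbf X)$. Define

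$$\omega(\mathbf X)=\mu(\mathbf X)-d(\mathbf X)=\min\{\mu(\mathbf X^+),\mu(\mathbf X^-)\}\in[0,\mu(\mathbf X)].$$

The next lemma consists of forms of the fibring identity of [13]. Take four independent copies $(X_i;J_i)$ of the source, and put $\Sigma=X_1+\dots+X_4$ and $\vec J=(J_1,\dots,J_4)$. Define

$$\iota(\mathbf X)=I(X_1+X_3;\,X_1+X_2\mid\Sigma,\vec J),\qquad e_W=I(X+X';\,\overline X\mid\overline{X+X'},J,J').$$

**Lemma 2.** *In both modes,*

$$\omega(\mathbf X^+)+\omega(\mathbf X^-)=2\omega(\mathbf X)+\iota(\mathbf X), \tag{2}$$

$$d(\mathbf X)=d(\mathbf X_W)+d(\mathbf X/W)+e_W, \tag{3}$$

$$a_W(\mathbf X^+)+a_W(\mathbf X^-)=2a_W(\mathbf X)+e_W. \tag{4}$$

*Proof.* Superscripts are applied from left to right. We have

$$H(\mathbf X^{+-})=H(X_1+X_3\mid\Sigma,\vec J),\qquad H(\mathbf X^{-+})=H(X_1+X_3\mid X_1+X_2,\Sigma,\vec J).$$

These differ by $\iota$. Therefore

$$d(\mathbf X^+)+d(\mathbf X^-)=H(\mathbf X^{++})+H(\mathbf X^{+-})-\iota-2H(\mathbf X)=2d(\mathbf X)-\iota,$$

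which gives (2).

For the rest of the proof, condition everything on $J,J'$. The definition of $e_W$ gives

$$H(X+X'\mid\overline{X+X'})=H(X+X'\mid\overline X,\overline{X'})+e_W. \tag{5}$$

Adding $H(\overline{X+X'})$ and subtracting $H(X)=H(\overline X)+H(X\mid\overline X)$ proves (3).

In the sparse mode, $a_W(\mathbf X^+)$ is the left side of (5), and $a_W(\mathbf X^-)=H(X\mid X+X',\overline X,\overline{X'})$. Their sum is $H(X,X'\mid\overline X,\overline{X'})+e_W$, which is (4). In the dense mode, (4) follows from

$$H(\overline{X+X'})+H(\overline X\mid X+X')=H(\overline{X+X'})+H(\overline X\mid\overline{X+X'})-e_W=2H(\overline X)-e_W.\qquad∎$$

### B.2 Sources With No Significant Small Head

Fix a mode. Consider a sequence of sources $\mathbf X$ and positive numbers $K$, with the index suppressed. The ambient spaces may vary, and $K$ need not tend to infinity. Call the sequence *spread at scale $K$* if $\mu(\mathbf X)=O(K)$ and, for every fixed $C$,

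$$\max\{a_W(\mathbf X): W\text{ has width at most }CK\}=o(K).$$

**Proposition 1.** *In either mode, a sequence that is spread at scale $K$ satisfies $\omega(\mathbf X)=o(K)$.*

Thus adding an independent copy almost doubles the entropy in the sparse mode. In the dense mode, it removes almost all of the entropy deficit.

*Proof.* **Step 1: an extremal ratio.** Call a single source with $\mu>0$ *$L$-spread* if $a_W\le\mu/L$ for all $W$ of width at most $L\mu$. Let $\rho_L$ be the supremum of $\omega/\mu$ over $L$-spread sources, or $0$ if there are none. As $L\to\infty$, it decreases to a limit $\rho\in[0,1]$.

Every spread sequence satisfies

$$\omega\le\rho\mu+o(K). \tag{6}$$

Otherwise $\omega\ge\rho\mu+cK$ along a subsequence, for some $c>0$. There $\mu=\Theta(K)$, so for each fixed $L$ the sources are eventually $L$-spread. This gives $cK\le(\rho_L-\rho)\mu$, which is false for large $L$.

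It remains to prove $\rho=0$. Suppose $\rho>0$. Call a spread sequence *extremal* if $\omega=\rho\mu+o(K)$. For $L=1,2,\dots$, choose an $L$-spread source with $\omega/\mu\ge\rho-1/L$. This gives an extremal sequence $\mathbf X$ at scale $K=\mu(\mathbf X)$. We keep this scale from now on.

**Step 2: the children of an extremal sequence are spread.** Take any subspaces $W$ of width $O(K)$, and let $\mathbf T$ be the tail of $\mathbf X$ at $W$.

A head of $\mathbf T$ of width $w$ corresponds to a subspace $W'$ of $G$ whose width exceeds that of $W$ by $w$. Here $W'\supseteq W$ in the sparse mode and $W'\subseteq W$ in the dense mode. By the chain rule, this head has size $a_{W'}(\mathbf X)-a_W(\mathbf X)$. Hence $\mathbf T$ is spread, and (6) gives

$$\omega(\mathbf T)\le\rho\mu(\mathbf X)+o(K)=\omega(\mathbf X)+o(K).$$

On the other hand, (3) gives $d(\mathbf T)\le d(\mathbf X)-e_W$, so

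$$\omega(\mathbf T)\ge\omega(\mathbf X)-a_W(\mathbf X)+e_W .$$

Since $a_W(\mathbf X)=o(K)$, we get $e_W=o(K)$. By (4), $a_W(\mathbf X^\pm)=o(K)$. The subspaces $W$ were arbitrary and $\mu(\mathbf X^\pm)\le2\mu(\mathbf X)$, so both children are spread.

**Step 3: the children are extremal.** Apply (6) to both children. By (2),

$$2\omega(\mathbf X)+\iota(\mathbf X)=\omega(\mathbf X^+)+\omega(\mathbf X^-)\le2\rho\mu(\mathbf X)+o(K)=2\omega(\mathbf X)+o(K).$$

So $\iota(\mathbf X)=o(K)$, and (6) is tight for both children.

Steps 2 and 3 apply to every extremal sequence at scale $K$. In particular, $\mathbf Y=\mathbf X^{-+}$ is extremal. A child has size at least $\omega$ of its parent, so

$$\omega(\mathbf Y)\ge\rho\,\omega(\mathbf X^-)-o(K)\ge\rho^2\omega(\mathbf X)-o(K)=\rho^3K-o(K). \tag{7}$$

**Step 4: the conditional laws of $\mathbf Y$ are close to subspaces.** Put

$$T_1=X_1+X_3,\qquad T_2=X_2+X_3,\qquad T_3=X_1+X_2 .$$

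In characteristic two, $T_1+T_2=T_3$. Permuting the first three copies permutes the $T_i$ and preserves the information in $(\Sigma,\vec J)$. So, conditionally on $(\Sigma,\vec J)$ and on average, the $T_i$ have equal entropies and each pair has mutual information $\iota(\mathbf X)$.

The source $\mathbf Y$ is $T_1$ with side information $(T_3,\Sigma,\vec J)$. Let $Y|_j$ denote its conditional laws. Apply (F2) to $T_1,T_2$ given each value of $(\Sigma,\vec J)$, and then apply (F3) for each $j$. We obtain subspaces $W_j$ such that $\delta_j=d[Y|_j;U_{W_j}]$ satisfies

$$\mathbb E_j\delta_j\le18\,\iota(\mathbf X)=o(K).$$

The two nonnegative numbers $H(Y|_j+U_{W_j})-H(Y|_j)$ and $H(Y|_j+U_{W_j})-\dim W_j$ add up to $2\delta_j$. Hence each is at most $2\delta_j$, and

$$|H(Y|_j)-\dim W_j|\le2\delta_j. \tag{8}$$

**Step 5: contradiction.** For any independent $V$, (F1) gives

$$H(Y|_j+V)\ge H(Y|_j+V+U_{W_j})-2\delta_j\ge\dim W_j+H(V\bmod W_j)-2\delta_j .$$

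Take $V=Y|_{j'}$ and average over independent $j,j'$:

$$H(\mathbf Y^+)\ge\mathbb E_j\big[\dim W_j+H(\mathbf Y/W_j)-2\delta_j\big].$$

In the sparse mode $\omega(\mathbf Y)=2H(\mathbf Y)-H(\mathbf Y^+)$, and in the dense mode $\omega(\mathbf Y)=\dim G-H(\mathbf Y^+)$. Using (8), both cases give

$$\omega(\mathbf Y)\le\mathbb E_j\big[a_{W_j}(\mathbf Y)+4\delta_j\big].$$

By (8), the mean width of $W_j$ is at most $\mu(\mathbf Y)+2\mathbb E_j\delta_j$. This is eventually at most $5K$, because $\mu(\mathbf Y)\le4K$.

Fix $C$. The width exceeds $CK$ with probability at most $5/C$, and in that case we use $a_{W_j}(\mathbf Y)\le4K$. Otherwise $a_{W_j}(\mathbf Y)=o(K)$ uniformly in $j$, since $\mathbf Y$ is spread. Thus $\omega(\mathbf Y)\le20K/C+o(K)$. For large $C$ this contradicts (7). ∎

### B.3 One Doubling

Call a source *$\gamma$-full* if $H(\mathbf X/W)\ge\gamma\operatorname{codim}W$ for every subspace $W$.

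**Lemma 3.** *For every $\kappa\in(0,1)$ there is $\gamma_0\in(0,\frac12)$ such that:*

*(a) if $\mathbf X$ is $\gamma$-full with $0<\gamma\le\gamma_0$, then $\mathbf X^+$ is $(2-\kappa)\gamma$-full;*

*(b) if $\mathbf X$ is $(1-\eta)$-full with $0<\eta\le\gamma_0$, then $\mathbf X^+$ is $(1-\kappa\eta)$-full;*

*(c) if $\mathbf X$ is $\gamma$-full with $0\le\gamma\le1$, then $\mathbf X^+$ is $\big(\gamma+\gamma(1-\gamma)/14\big)$-full.*

*Proof.* Quotients of a $\gamma$-full source are $\gamma$-full, and $(\mathbf X/W)^+=\mathbf X^+/W$. So in each part it suffices to bound $H(\mathbf X^+)$ from below. Let $n=\dim G\ge1$.

(a) Suppose there are counterexamples with $\gamma\to0$ and $H(\mathbf X^+)<(2-\kappa)K$, where $K=\gamma n$. Choose $W$ to minimize

$$H(\mathbf X/W)+\sqrt\gamma\,\dim W .$$

The minimum is at most $H(\mathbf X)\le2K$. Hence $\dim W\le2\sqrt\gamma\,n$, and fullness gives $H(\mathbf X/W)\ge(1-o(1))K$.

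By minimality, every sparse head of $\mathbf X/W$ of width $w$ has size at most $\sqrt\gamma\,w$. So $\mathbf X/W$ is spread at scale $K$. Proposition 1 gives

$$H(\mathbf X^+)\ge H((\mathbf X/W)^+)=2H(\mathbf X/W)-o(K)\ge(2-o(1))K,$$

a contradiction.

(b) Suppose there are counterexamples with $\eta\to0$ and $n-H(\mathbf X^+)>\kappa K$, where $K=\eta n$. In the dense mode, $\mu(\mathbf X)\le K$ and every head of width $w$ has size at most $\eta w$. So $\mathbf X$ is spread at scale $K$. Proposition 1 gives $n-H(\mathbf X^+)=o(K)$, a contradiction.

(c) Choose $j_0$ with $\mathbb E_J\,d[X|_{j_0};X|_J]\le d(\mathbf X)$, and then $j_1$ with $d[X|_{j_0};X|_{j_1}]\le d(\mathbf X)$. By (F3) and the triangle inequality, some subspace $W$ satisfies $\mathbb E_J\,d[X|_J;U_W]\le7d(\mathbf X)$.

Put $a=H(\mathbf X/W)$, $w=\dim W$ and $h=H(\mathbf X)$. The last inequality reads $2a+w-h\le14\,d(\mathbf X)$. Since $a+w-h\ge0$ and $a\ge\gamma(n-w)$,

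$$14\,d(\mathbf X)\ge a+\gamma(a+w-h)\ge\gamma(n-h).$$

Therefore $n-H(\mathbf X^+)\le(1-\gamma/14)(n-h)\le(1-\gamma/14)(1-\gamma)n$. ∎

### B.4 From Independent Copies to Distinct Workers

We now prove Theorem 3. Assume without loss of generality that $\varepsilon\le1$. Put $\nu=\varepsilon/3$ and $n=\dim G$.

Let $P_1,\dots,P_M$ be independent Poisson variables of mean $p$. Let $\mathbf Z_p$ be the sum of $P_m$ independent copies of each $Z_m$, with side information $(P_1,\dots,P_M)$. The sources $\mathbf Z_p^+$ and $\mathbf Z_{2p}$ have the same entropy in every quotient.

For $p=1/M$, with probability $1/e$ there is exactly one summand, and its worker is then uniform. By hypothesis, $\mathbf Z_{1/M}$ is therefore $\delta$-full with $\delta=M^{\varepsilon-1}/e$.

Choose $\kappa$ with $(2-\kappa)^{1+\nu}\ge2$ and $\kappa^\nu\le\frac12$. Apply Lemma 3 in three stages.

- Part (a) reaches fullness $\gamma_0$ within $\lceil(1+\nu)\log_2(1/\delta)\rceil$ doublings.
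- Part (c) then reaches $1-\gamma_0$ within $O_\varepsilon(1)$ doublings.
- Part (b) then reaches $1-1/M$ within $\lceil\nu\log_2M\rceil$ doublings.

Further doublings do not reduce entropy. So there is $p_0=O_\varepsilon\big(M^{(1+\nu)(1-\varepsilon)+\nu-1}\big)=O_\varepsilon(M^{-\nu})$ with

$$H(\mathbf Z_{2^jp_0})\ge n-n/M\qquad\text{for all }j\ge0. \tag{9}$$

It remains to remove repeated copies. Put $\varphi(A)=H(\sum_{m\in A}Z_m)$. Let $A_q$ contain each worker independently with probability $q$, and set $f(q)=\mathbb E\varphi(A_q)$ and $\Delta(q)=n-f(q)$. By (F1), the derivative

$$f'(q)=\sum_m\mathbb E\big[\varphi(A_q\cup\{m\})-\varphi(A_q\setminus\{m\})\big]$$

is nonnegative and nonincreasing in $q$.

Let $p\le\frac12$ and $A=\{m:P_m\ge1\}$. This set has density $q=1-e^{-p}\in[3p/4,p]$. Start from $\sum_{m\in A}Z_m$ and add the remaining copies one at a time. By (F1), a copy of $Z_m$ raises the entropy by at most $\varphi(A\cup\{m\})-\varphi(A\setminus\{m\})$. This quantity is independent of $P_m$, and $\mathbb E(P_m-1)_+\le p^2/2$. Hence

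$$H(\mathbf Z_p)\le f(q)+\tfrac12p^2f'(q).$$

By concavity, $f'(q)\le\frac{f(q)-f(p/2)}{q-p/2}\le\frac4p\Delta(p/2)$. Since $f(q)\le f(p)$,

$$\Delta(p)\le n-H(\mathbf Z_p)+2p\,\Delta(p/2). \tag{10}$$

Put $r=\lceil2/\nu\rceil$ and $p_j=2^jp_0$. For $M\ge M_0(\varepsilon)$ we have $2p_r\le M^{-\nu/2}\le\frac12$. By (9) and (10),

$$\Delta(p_j)\le n/M+M^{-\nu/2}\Delta(p_{j-1})\qquad(1\le j\le r).$$

Starting from $\Delta(p_0)\le n$, we obtain

$$\Delta(\tfrac12)\le\Delta(p_r)\le 2n/M+M^{-\nu r/2}n\le3n/M.\qquad∎$$

## C Proof for Bit-wise Aggregation (Theorem 1)

Fix $R$ and use the notation of Appendix A. If $M<M_0(\varepsilon)$, Lemma 1 with constant $\Pi$ and $V=Y$ gives $N\le2\ln2\cdot M_0\,b$. So assume $M\ge M_0(\varepsilon)$.

**Reduction to XOR.** For position $i$, let $s_i$ be the last stop with $\alpha_{s,i}=0$, or $0$ if there is none. Then $\Pi_0=(s_1,\dots,s_B)$ is a record, and $H(\Pi_0)\le B\log_2(2M+1)$.

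By (1), $Y_i$ is the XOR of $\beta_{s,i}$ over the stops $s\ge s_i$. Grouping stops by worker shows that, on each cell of $\Pi_0$,

$$Y=Z_1+\dots+Z_M\quad\text{in }\mathbb F_2^B,$$

where $Z_m$ is a function of $\xi_m$.

**Refinement.** We maintain a record and, for each of its cells, a subspace $W$ modulo which every $Z_m$ is constant on the cell. Initially the record is $\Pi_0$ and $W=\mathbb F_2^B$. Suppose a cell has a proper subspace $W'<W$ with

$$\sum_mH(Z_m\bmod W'\mid\text{cell})<M^\varepsilon\dim(W/W').$$

Split the cell according to $(Z_m\bmod W')_{m\in[M]}$, and assign $W'$ to the new cells. They are product sets. The conditional entropy of the split is at most $M^\varepsilon$ times the drop in dimension.

Along every branch, the dimension drops by at most $B$ in total. The process therefore stops, and by the chain rule the final record $\Pi$ satisfies

$$H(\Pi)\le B\log_2(2M+1)+M^\varepsilon B. \tag{11}$$

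**The remaining information.** On a final cell, the $Z_m$ are independent and each lies in one coset of $W$. No split is available, so their translates into $W$ satisfy the hypothesis of Theorem 3 with $G=W$. For every $A\subseteq[M]$,

$$I(S_A;Y\mid\text{cell})\le I\big((\xi_m)_{m\in A};Y\mid\text{cell}\big)\le\dim W-H\Big(\sum_{m\notin A}Z_m\,\Big|\,\text{cell}\Big).$$

The complement of a uniformly random set is uniformly random. Theorem 3 therefore gives

$$\mathbb E_A\,I(S_A;Y\mid\Pi)\le3B/M. \tag{12}$$

Finally, $S=2\,\mathbb E_AS_A$. Jensen's inequality, Lemma 1, (11) and (12) give

$$\mathbb E\|\mathbb E[S\mid Y]\|^2\le4\,\mathbb E_A\,\mathbb E\|\mathbb E[S_A\mid\Pi,Y]\|^2\le8\ln2\cdot B\big(\log_2(2M+1)+M^\varepsilon+3\big).$$

Dividing by $D$ and averaging over $R$ proves the theorem. ∎

## D Proof for the Corollaries

*Proof of Corollary 1.* Put $\varepsilon'=\varepsilon/(1+\varepsilon)$ and $k=\lceil(4C_{\varepsilon'}b)^{1+\varepsilon}\rceil$, so that $C_{\varepsilon'}bk^{\varepsilon'}\le k/4$. Choose $C$ so that the hypothesis implies $M\ge k$.

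Form $k$ consecutive groups of $n=\lfloor M/k\rfloor\ge M/(2k)$ workers. Give every worker in group $j$ the vector $\operatorname{sgn}(X_j)$, where $X_1,\dots,X_k$ are independent standard Gaussians. Give the leftover workers the all-ones vector, and let the last group simulate them.

A composition of maps of the form (1) again has that form. We thus have a bit-wise aggregator with $k$ workers, and Theorem 1 gives $N\le k/4$.

Let $S=\sum_jX_j$, $Q=\sum_j\operatorname{sgn}(X_j)$ and $Q^*=\mathbb E[Q\mid Y,R]$. Then $\mathbb E\|S\|^2=\mathbb E\|Q\|^2=kD$ and $\mathbb E\langle S,Q\rangle=\sqrt{2/\pi}\,kD$. Also,

$$\mathbb E\langle S,Q^*\rangle=\mathbb E\langle\mathbb E[S\mid Y,R],Q\rangle\le\sqrt{ND\cdot kD}\le kD/2 .$$

Hence $\mathbb E\langle S,Q-Q^*\rangle\ge kD/4$, and Cauchy–Schwarz gives $\mathbb E\|Q-Q^*\|^2\ge kD/16$.

The average input is $(n/M)Q$ plus a constant. Every output therefore has mean squared error at least $(n/M)^2kD/16\ge D/(64k)$. Some fixed input has at least this error, and $k=O_\varepsilon(b^{1+\varepsilon})$. ∎

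*Proof of Corollary 2.* A gradient at a known point is equivalent to a sample $\theta+sX_{m,t}$, where $s^2=\sigma^2/D$ and $X_{m,t}$ is standard Gaussian. Let $V=(R,Y_1,\dots,Y_T)$, where $Y_t$ is the word broadcast in round $t$. The trace of the Fisher information of $V$ at $\theta$ is

$$\mathcal I(\theta)=s^{-2}\,\mathbb E_\theta\Big\|\mathbb E_\theta\Big[\sum_{m,t}X_{m,t}\,\Big|\,V\Big]\Big\|^2 .$$

We show that $\mathcal I(\theta)\le s^{-2}TDN_T=TN_TD^2/\sigma^2$ in both cases.

In case (a), later words are conditionally independent of the samples of round $t$, given $(R,Y_{\le t})$. The inner expectation is thus the sum over $t$ of the martingale differences $\mathbb E_\theta[\sum_mX_{m,t}\mid R,Y_{\le t}]$. Given $(R,Y_{<t})$, Theorem 1 bounds the second moment of each by $DN_T$.

In case (b), regard $T^{-1/2}\sum_tX_{m,t}$ as worker $m$'s input. The residuals of its samples around their mean are independent of this input and serve as private randomness. Theorem 2(a) gives the bound.

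Put $r=D^{-1/2}$, and give the coordinates of $\theta$ independent priors with density $r^{-1}\cos^2(\pi x/(2r))$ on $[-r,r]$. This prior is supported in the unit ball, and its Fisher information has trace $\mathcal I_0=\pi^2D^2$. The van Trees inequality [20] states that

$$\mathbb E\|\hat x-\theta\|^2\ge\frac{D^2}{\mathcal I_0+\mathbb E\,\mathcal I(\theta)} .$$

Since $\nabla F(\hat x)=\hat x-\theta$, the claim follows. ∎
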